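\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{The Sharp Smallness Threshold for the Controlled\\ Diffusion Aggregation System with Coulomb Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the parabolic elliptic Keller--Segel system in $\R^d$, $d\ge3$, with a control that acts as a source in the Poisson equation and has norm at most $L$ in $L^r(0,T;L^1\cap W^{1,q})$. The mean-field control theorem of Chen, Wang and Wang for this system requires the $L^{d/2}$ norm of the initial density to be below $\exp(-CL^r)$. We determine the threshold of this norm above which some control can produce blow-up. For $q>d$, $2<r<\infty$ and $T<\infty$, which covers their setting, it is asymptotic to a constant times $L^{-\gamma}$ as $L\to\infty$, where $\gamma=\frac{d-2}{d}+\frac{(d-2)r}{2(r-1)}$. The constant is expressed through a Sobolev embedding constant and the cost of collapsing a unit mass in a harmonic trap. For all finite $r\ge1$ and $q\ge1$ with $q\neq d$, and for finite or infinite horizon, we find the order of the threshold. It is a power of $L$ for subcritical control norms, exponentially small for critical ones, and zero for supercritical ones.
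\end{abstract}

\section{Introduction}

Mean-field control replaces the steering of many interacting agents by the steering of one nonlinear PDE. The consistency of this replacement was established for regular interactions by Fornasier and Solombrino \cite{FS} in the deterministic case and by Lacker \cite{La} in the stochastic case. One needs the PDE to be solvable for every admissible control. For the attractive Coulomb interaction this is a real restriction, because the limit equation is the Keller--Segel system and its solutions may blow up.

We first recall what is known without control. In dimension $d\ge3$, Corrias, Perthame and Zaag \cite{CPZ} proved global existence for data that are small in $L^{d/2}$. Biler, Karch and Zienkiewicz \cite{BKZ} showed that a radial solution blows up once a ball of radius $R$ contains a mass $CR^{d-2}$. D\'iaz, Nagai and Rakotoson \cite{DNR} compared general solutions with radial ones by symmetrization.

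External sources in the chemical equation have been studied mainly when they are singular or small. Point sources were treated by Tello and Winkler \cite{TW} in the plane, and by Chen and Siedentop \cite{CS} for $d\ge2$. Black \cite{B1} proved immediate blow-up in $d\ge3$ for sources that equal $f_0|x|^{-\alpha}$ near the origin, with $2<\alpha<d$ and $f_0$ large. In \cite{B2} he obtained boundedness for the fully parabolic system on a bounded domain when both the data and the source are small.

Chen, Wang and Wang \cite{CWW} allow large sources of either sign. Their controls satisfy
\begin{equation}\label{X}
\|f(t)\|_{L^1\cap W^{1,q}}\le l(t),\qquad l\in L^r(0,T),\quad r>1+\tfrac d2,\quad q>d .
\end{equation}
They prove that the PDE is solvable for all such controls, and that optimal controls of a regularized particle system accumulate at optimal controls of the PDE, provided that $\|\rho_0\|_{L^{d/2}}^{d/2}\le\Theta$. Their constant satisfies $\Theta\le\exp(-C\|l\|_{L^r}^r)$, see \cite[Lemma 3.5]{CWW}. The controls \eqref{X} are bounded in space, so the singular examples above give no upper bound for $\Theta$. To our knowledge, neither an upper bound that decays with $l$ nor a better lower bound is available. This paper determines how large $\Theta$ can be as a function of $\|l\|_{L^r}$.

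\subsection{Setting of the threshold problem}

Let $d\ge3$, $\chi>0$, $T\in(0,\infty]$, and let $\Phi$ be the fundamental solution of $-\Delta$. We consider
\begin{equation}\label{rho}
\partial_t\rho=\Delta\rho-\chi\nabla\cdot\big(\rho\,\nabla\Phi*(\rho-f)\big),\qquad\rho(0)=\rho_0,
\end{equation}
where $\rho_0$ is a bounded probability density. We write $\|\cdot\|_p$ for the norm of $L^p(\R^d)$ and $r'=r/(r-1)$. For $1\le q<\infty$ let $\Y=L^1\cap W^{1,q}$, with
\[
\|f\|_\Y=\|f\|_1+\|f\|_q+\|\nabla f\|_q .
\]
A \emph{control} is a function $f$ that vanishes for $t>T$ and belongs to $L^{r_0}_{\rm loc}([0,\infty);L^1\cap L^\infty)$ for some $r_0>2$. Its \emph{budget} is $\|f\|_{L^r(0,T;\Y)}$. If $q>d$ and $r>2$, every function of finite budget is a control.

For each control, \eqref{rho} has a unique locally bounded solution on a maximal interval $[0,T_*)$, see Lemma \ref{local}. We say that it \emph{blows up by time $T$} if $T_*<\infty$ and $T_*\le T$. The threshold is
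\[
\vartheta_T(L)=\inf\big\{\|\rho_0\|_{d/2}:\ \text{some control of budget at most $L$ causes blow-up by time $T$}\big\}.
\]
Every control obeys \eqref{X} with $l(t)=\|f(t)\|_\Y$. Hence $\vartheta_T(L)^{d/2}$ is the supremum of the constants $\Theta$ that guarantee a bounded solution for all $l$ with $\|l\|_{L^r}\le L$.

\subsection{Setting of the trap problem and the main results}

For $q\ne d$ the space $\Y$ embeds into $L^s$, where $d/s=\nu:=\max\{d/q-1,0\}$. The scaling of the control norm at small scales is measured by
\[
\sigma=2-\frac2r-\nu .
\]

\begin{theorem}\label{thm1}
Let $d\ge3$, $1\le r<\infty$, $1\le q<\infty$, $q\ne d$ and $T\in(0,\infty]$. There are constants $c,C>0$, independent of $L$, such that the following holds.
\begin{enumerate}
\item[(i)] If $\sigma>0$, then $cL^{-\gamma}\le\vartheta_T(L)\le CL^{-\gamma}$ for all large $L$, where
\[
\gamma=\frac{d-2}{\sigma}+\frac{d-2}{d}\quad\text{if }T<\infty,\qquad
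\gamma=\frac{d-2}{\sigma}+\frac{d-2}{d-2+2/r}\quad\text{if }T=\infty .
\]
\item[(ii)] If $\sigma=0$, then $ce^{-CL^r}\le\vartheta_T(L)\le Ce^{-cL^r}$ for all $L>0$.
\item[(iii)] If $\sigma<0$, then $\vartheta_T(L)=0$ for all $L>0$.
\end{enumerate}
The upper bounds are realized by radial data in $C_c^\infty$ and by bounded radial controls $f\le0$ that are smooth and compactly supported in $x$.
\end{theorem}

The setting \eqref{X} falls under (i). For a finite horizon we can also identify the constant. It involves
\[
S=\sup\{\|\zeta\|_\infty:\|\zeta\|_\Y\le1\}
\]
and the following radial problem, which we call the \emph{trap problem}:
\begin{equation}\label{trap}
\partial_tw=\Delta w-\nabla\cdot\Big(w\Big(\nabla\Phi*w-\frac{a(t)}{d}x\Big)\Big),\qquad w(0)=\delta\mathbf 1_{B(1/\delta)} .
\end{equation}
Here $B(v)$ is the centered ball of volume $v$, so $w$ has mass one. We set
\[
\kappa_\delta=\inf\big\{\|a\|_{L^r(0,\infty)}:\ a\ge0,\ w\text{ blows up in finite time}\big\},\qquad\kappa=\sup_{\delta>0}\kappa_\delta .
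\]
Thus $\kappa$ is the cost of collapsing an arbitrarily dilute unit mass. It depends only on $d$ and $r$.

\begin{theorem}\label{thm2}
Let $d\ge3$, $d<q<\infty$, $2<r<\infty$ and $T<\infty$. Put $\gamma_1=\frac{d-2}{d}$, $\gamma_2=\frac{(d-2)r'}{2}$ and $\gamma=\gamma_1+\gamma_2$. Then $0<\kappa<\infty$ and
\[
\lim_{L\to\infty}L^\gamma\vartheta_T(L)=\chi^{-1-\gamma}K(\kappa),\qquad
K(\kappa):=T^{-\gamma_1/r'}\Big(\frac\kappa S\Big)^{\gamma_2}\Big(\frac{\gamma^\gamma}{\gamma_1^{\gamma_1}\gamma_2^{\gamma_2}}\Big)^{1/r}.
\]
\end{theorem}

For example, if $d=r=3$, the condition $\|\rho_0\|_{3/2}\le e^{-CL^3}$ can be relaxed to
\[
\|\rho_0\|_{3/2}\le(1-\eta)\chi^{-25/12}K(\kappa)L^{-13/12}
\]
for any $\eta>0$ and large $L$. With $1+\eta$ in place of $1-\eta$, there are smooth data for which the cost functional of \cite{CWW} has no bounded state to be evaluated on for some admissible control.

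\begin{remark}
Our results concern the PDE. In \cite{CWW} the smallness assumption serves to bound the solution uniformly in the control, and the particle analysis starts from that bound. Remark \ref{unif} gives such a bound under $\|\rho_0\|_{d/2}\le cL^{-\gamma}$. We do not repeat the particle analysis. We have no closed formula for $\kappa$, and we do not treat $q=d$ or $r=\infty$.
\end{remark}

\subsection{Discussion and arrangement of the paper}

The exponent in Theorem \ref{thm2} reflects two uses of the budget. The $L^1$ norm of the control limits the volume that can be swept to a point to $O(L)$, and this volume contains a mass $O(\|\rho_0\|_{d/2}L^{\gamma_1})$. The $L^\infty$ norm limits the radius to which mass can be compressed to the order $L^{-r'/2}$, and at this radius collapse needs a mass of order $L^{-\gamma_2}$. The estimate of \cite{CWW} uses only the scaling critical norm of $f$, which imposes neither limit.

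The proofs consist of the following parts.
\begin{enumerate}
\item \emph{Existence} (Section \ref{sec2}). We split the density into a part that decays in $L^\infty$ and a part captured by the control, whose mass we estimate. The smoothing estimate is Nash's \cite{N}. The energy estimate, which gives the lower bound in Theorem \ref{thm1}(ii), is essentially that of \cite{CWW}.
\item \emph{Blow-up} (Section \ref{sec3}). We follow the mass in a ball that shrinks with the flow of the control, and then use the local moment argument of \cite{BKZ}.
\item \emph{Reduction to the trap problem} (Section \ref{sec4}). Symmetrization, as in \cite{DNR}, compares any solution with \eqref{trap}. The main point is that the weak and long-lasting part of the control, which collects the mass, does not help to collapse it.
\item \emph{Division of the budget} (Section \ref{sec5}). Optimizing between the two uses gives the constant and completes the proofs.
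\end{enumerate}

From now on we work with $u=\chi\rho$ and $g=-\chi f$, which satisfy
\begin{equation}\label{u}
\partial_tu=\Delta u-\nabla\cdot(ub),\qquad b=\nabla\Phi*(u+g),\qquad\nabla\cdot b=-(u+g).
\end{equation}
We write $\theta=\|u_0\|_{d/2}$. Let $\theta_T(L)$ be the threshold for \eqref{u} with mass $\chi$, so that $\vartheta_T(L)=\chi^{-1}\theta_T(\chi L)$. Equation \eqref{u} is invariant under $(u,g)\mapsto\tau\,(u,g)(\tau t,\sqrt\tau x)$. The lemmas below hold for any total mass.

\section{Existence of solutions for large budgets}\label{sec2}

In this section we prove the estimates behind the lower bounds of Theorem \ref{thm1}. Constants depend only on the dimension and the exponents. The main result is the following.

\begin{proposition}\label{exist}
Let $\sigma>0$. There are $c_0,c_1>0$ with the following property. Let $g$ have budget at most $L$ and put $\tau=c_0L^{-2/\sigma}$. If
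\begin{equation}\label{mu}
\mu:=\theta\,\tau^{1-\frac d2}\Big(H^{\frac d2-1}+L\big\|(H+t)^{-1}\big\|_{L^{r'}(0,T)}\Big)\le c_1
\end{equation}
for some $H\ge\tau$, then $T_*=\infty$ and $\|u(t)\|_\infty\le1/\min\{t,\tau\}$ for all $t>0$.
\end{proposition}

\subsection{Short time estimates}

In this subsection we only assume $\|g\|_{L^r(0,\infty;L^s)}\le L$, with $\nu=d/s$ and $\sigma=2-2/r-\nu\ge0$. Let $p=d/2$. By Sobolev's inequality there is $\epsilon_0>0$ such that, for $z\ge0$,
\begin{equation}\label{absorb}
(p-1)\int uz^p\le\frac{2(p-1)}{p}\|\nabla z^{p/2}\|_2^2\qquad\text{whenever }\|u\|_p\le\epsilon_0 .
\end{equation}

\begin{lemma}\label{energy}
Let $r_c=2/(2-\nu)$. Then $\|u(t)\|_{p}\le\theta\exp\big(C(Lt^{\sigma/2})^{r_c}\big)$ for $t<T_*$, as long as the right-hand side is less than $\epsilon_0$.
\end{lemma}

\begin{proof}
The function $y=\int u^p$ satisfies
\[
y'+\frac{4(p-1)}{p}\|\nabla u^{p/2}\|_2^2=(p-1)\int(u+g)u^p .
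\]
The Gagliardo--Nirenberg inequality gives $\int gu^p\le C\|g\|_s\,y^{1-\nu/2}\|\nabla u^{p/2}\|_2^\nu$. By \eqref{absorb} and Young's inequality, $y'\le C\|g\|_s^{r_c}y$ while $\|u\|_p\le\epsilon_0$. Finally, $\int_0^t\|g\|_s^{r_c}\le(Lt^{\sigma/2})^{r_c}$ by H\"older's inequality.
\end{proof}

Write $g=g_+-g_-$ and introduce the linear operator
\begin{equation}\label{Lop}
\mathcal Lz=\Delta z-b\cdot\nabla z-g_-z=\Delta z-\nabla\cdot(bz)-(u+g_+)z .
\end{equation}
Its propagator $P(t,t')$ preserves positivity. By the first form it is a contraction on $L^\infty$, and by the second it is a contraction on $L^1$. Moreover,
\[
\int z\mathcal Lz=-\|\nabla z\|_2^2-\frac12\int(u+|g|)z^2\le-\|\nabla z\|_2^2 .
\]
Nash's inequality therefore bounds both $P(t,t')$ and its adjoint from $L^1$ to $L^2$ by $C(t-t')^{-d/4}$. Composition and interpolation give
\begin{equation}\label{nash}
\|P(t,t')z\|_\infty\le C(t-t')^{-\frac{d}{2n}}\|z\|_n,\qquad1\le n\le\infty,
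\end{equation}
with $C$ independent of $u$ and $g$. Since $\partial_tu=\mathcal Lu+(u+g_+)u$, Duhamel's formula and H\"older's inequality yield, for $\sigma>0$ and $0<h\le t<T_*$,
\begin{equation}\label{duh}
\|u(t)\|_\infty\le\|P(t,t-h)u(t-h)\|_\infty+\big(hY+CLh^{\sigma/2}\big)Y,\qquad Y=\sup_{[t-h,t]}\|u\|_\infty .
\end{equation}
We fix $c_0$ so small that, for $t,h\le\tau=c_0L^{-2/\sigma}$, the term $CLh^{\sigma/2}$ in \eqref{duh} is at most $1/8$ and the exponential in Lemma \ref{energy} is at most $2$.

\begin{lemma}\label{smooth}
Let $\sigma>0$. There is $\epsilon_1>0$ such that $\theta\le\epsilon_1$ implies $T_*>\tau$ and
\[
\|u(t)\|_p\le2\theta,\qquad\|u(t)\|_\infty\le C\theta/t\qquad\text{for }0<t\le\tau .
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma \ref{energy}. Let $Z(t)=\sup_{t'\le t}t'\|u(t')\|_\infty$. Using \eqref{duh} with $h=t/2$ and \eqref{nash} with $n=p$, we obtain $Z\le C\theta+2Z^2+Z/4$. The function $Z$ is continuous and $Z(0+)=0$, so $Z\le2C\theta$ for small $\theta$. In particular $u$ does not blow up on $[0,\tau]$.
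\end{proof}

\subsection{The mass captured by the control}

\begin{proof}[Proof of Proposition \ref{exist}]
By the Sobolev embedding the previous subsection applies, after adjusting $c_0$. Since $\theta\le\mu$, Lemma \ref{smooth} covers the interval $(0,\tau]$. We restart at time $\tau$ and multiply $\theta$ by a constant. Thus we may assume that $u_0$ is continuous, vanishes at infinity, and satisfies $\|u_0\|_p\le\theta$ and $\|u_0\|_\infty\le\theta/\tau$.

Let $u_1$ solve
\[
\partial_tu_1=\mathcal Lu_1+uu_1=\Delta u_1-\nabla\cdot(bu_1)-g_+u_1,\qquad u_1(0)=\min\{u_0,\theta/H\}.
\]
Then $u_2=u-u_1$ solves $\partial_tu_2=\Delta u_2-\nabla\cdot(bu_2)+g_+u_1$, and both parts are nonnegative. Suppose that on some interval $[0,t_1]$
\begin{equation}\label{boot}
\|u(t)\|_\infty\le\frac1{8\tau},\qquad\|u_1(t)\|_\infty\le\frac{C_2\theta}{H+t},
\end{equation}
where $C_2\ge2$ is fixed in Step 3. We show that both bounds improve by the factor $1/2$ if $\mu$ is small. They hold at $t=0$ with this factor, so by continuity they then hold for all times.

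\emph{Step 1. Integral bounds.} We have $\|u_2(0)\|_1\le\theta^p(\theta/H)^{1-p}=\theta H^{p-1}$. Hence
\begin{equation}\label{u2}
\|u_2(t)\|_1\le\theta H^{p-1}+\int_0^t\|g\|_1\|u_1\|_\infty\le C_2\mu\tau^{p-1}.
\end{equation}
Interpolation with $\|u_2\|_\infty\le1/\tau$ gives $\|u_2\|_p\le(C_2\mu)^{2/d}$. Next,
\[
\frac{\mathrm d}{\mathrm dt}\int u_1^p+\frac{4(p-1)}p\|\nabla u_1^{p/2}\|_2^2\le(p-1)\int uu_1^p .
\]
By \eqref{absorb}, $\|u_1\|_p$ does not increase while $\|u_1\|_p+\|u_2\|_p\le\epsilon_0$. For small $\mu$ it follows that $\|u_1\|_p\le\theta$ on $[0,t_1]$.

\emph{Step 2. The bound for $u$.} Use \eqref{duh} with $h=\min\{t,\tau\}$. If $t\le\tau$, its first term is at most $\theta/\tau$. If $t>\tau$, by \eqref{nash} and \eqref{u2} it is at most $C_2\theta/H+CC_2\mu/\tau$. Therefore
\[
\|u(t)\|_\infty\le\frac{CC_2\mu}{\tau}+\frac1{32\tau}\le\frac1{16\tau}.
\]

\emph{Step 3. The bound for $u_1$.} Let $t_0=0$ if $t\le H$, and $t_0=t/2$ otherwise. By \eqref{nash} with $n=\infty$ or $n=p$,
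\[
\|P(t,t_0)u_1(t_0)\|_\infty\le C_1\theta/(H+t),
\]
where $C_1\ge1$ depends only on $d$. On $[t_0,t]$ we have $\|u_1\|_\infty\le2C_2\theta/(H+t)$. Splitting $u=u_1+u_2$ gives
\begin{align*}
\int_{t_0}^t\|P(t,t')u(t')\|_\infty\dd t'&\le C_2\theta+\int_0^\infty\min\big\{\tau^{-1},CC_2\mu\tau^{p-1}h^{-p}\big\}\dd h\\
&\le C_2\theta+C(C_2\mu)^{2/d}\le\frac18 .
\end{align*}
Duhamel's formula now yields $\|u_1(t)\|_\infty\le(C_1+C_2/4)\theta/(H+t)$. The choice $C_2=4C_1$ finishes the proof.
\end{proof}

\begin{remark}\label{unif}
If $q>d$, the maximum principle gives
\[
\|u(t)\|_\infty\le\|u_0\|_\infty\exp\int_0^t(\|u\|_\infty+\|g\|_\infty).
\]
This controls the solution on a short initial interval. Under \eqref{mu}, $\sup_t\|u(t)\|_\infty$ is therefore bounded in terms of $L$ and $\|u_0\|_\infty$, uniformly in the control.
\end{remark}

\section{Blow-up by radial controls}\label{sec3}

In this section we construct the examples for Theorem \ref{thm1}.

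\begin{proposition}\label{upper}
The upper bounds in Theorem \ref{thm1} hold for $\theta_T(L)$.
\end{proposition}

\subsection{Mass in a shrinking ball}

Let $B_R$ be the centered ball of radius $R$ and $\omega_d=|B_1|$. For radial $u$ and $g$ we use the mass functions, as in \cite{JL},
\[
M(t,v)=\int_{B(v)}u,\qquad G(t,v)=\int_{B(v)}g .
\]
With $v=\omega_d|x|^d$ we have $b=-\frac{M+G}{d\,v}\,x$, and
\begin{equation}\label{M}
M_t=A(v)M_{vv}+(M+G)M_v,\qquad A(v)=|\partial B(v)|^2=d^2\omega_d^{2/d}v^{2-2/d}.
\end{equation}
These formulas also hold for \eqref{trap}, with $G=a(t)v$. The term \emph{radial solution} will include that case.

A \emph{cut-off} is a radially nonincreasing function $\phi\in W^{2,\infty}(\R^d)$, supported in $\overline{B_1}$, with $0\le\phi\le1$ and $\Delta\phi\ge-C_\phi\phi$. There are cut-offs equal to $1$ on any given compact subset of $B_1$. Indeed, take $\phi=z_+^2$, where $z$ is smooth, radially nonincreasing, equal to $1$ on that set, and equal to $1-|x|$ near and outside $\partial B_1$. Then $\Delta\phi>0$ just inside $\partial B_1$, and $\phi$ is bounded below in the rest of $B_1$.

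\begin{lemma}\label{ball}
Let $u$ be a radial solution with $G\ge0$.
\begin{enumerate}
\item[(a)] Let $R(t)>0$ be Lipschitz and nonincreasing, and assume that $G(t,v)\ge d\,|R'|R^{-1}v$ for $v\le\omega_dR^d$. Then, for any cut-off $\phi$, the moment $I(t)=\int u(t,x)\phi(x/R(t))\dd x$ satisfies
\[
I(t)\ge I(t_0)\exp\Big(-C_\phi\int_{t_0}^tR^{-2}\Big)\qquad\text{for }t_0\le t<T_* .
\]
\item[(b)] There is $C_*=C_*(d)$ such that $M(t_0,\omega_dR^d)\ge C_*R^{d-2}$ implies $T_*\le t_0+R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\phi_R=\phi(\cdot/R)$. Since $x\cdot\nabla\phi_R\le0$, the assumption on $G$ gives
\[
I'=\int u\Big(\Delta\phi_R+\Big(b-\frac{R'}{R}x\Big)\cdot\nabla\phi_R\Big)\ge-\frac{C_\phi}{R^2}I+\int u\,\frac{M}{d\,v}\,|x\cdot\nabla\phi_R| .
\]
This proves (a).

For (b) we follow \cite{BKZ}. Take $R$ constant and $\phi=(1-|x|^2)_+^2$, for which $C_\phi=(d+2)^2/2$. The last integral is at least $\frac{4}{d\omega_dR^d}\int u\phi_RM$. Since $M(t,v)\ge\int_{B(v)}u\phi_R$, we have $\int u\phi_RM\ge I^2/2$. If $I(t_0)\ge d\omega_dC_\phi R^{d-2}$, it follows that $I'\ge I^2/(d\omega_dR^d)$ from then on. As $I$ is bounded by the mass, $T_*\le t_0+R^2/C_\phi$. We apply this with $2R$ in place of $R$ and use $\phi_{2R}\ge9/16$ on $B_R$.
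\end{proof}

\subsection{The construction}

\begin{proof}[Proof of Proposition \ref{upper}]
Fix a cut-off $\phi$ equal to $1$ on $B_{1/2}$ and a radially nonincreasing probability density $\varphi\in C_c^\infty(B_{1/2})$. Fix also a radially nonincreasing $\zeta_0\in C_c^\infty$ with $\zeta_0=1$ on $B_1$. For $0<m\le\chi$ let
\begin{equation}\label{data}
u_0=mR_0^{-d}\varphi(x/R_0)+(\chi-m)D^{-d}\varphi(x/D).
\end{equation}
The second term only completes the mass. Its $L^{d/2}$ norm tends to zero as $D\to\infty$, and we always choose $D$ last.

Let $R(t)$ decrease from $R_0$ to $R_*$ on $[0,t_*]$. Set
\[
g=d\,|R'|R^{-1}\zeta_0(x/\hat R)\quad\text{for }t<t_*,\qquad g=0\quad\text{afterwards},
\]
where $\hat R=R$ if $q<d$, and $\hat R=\max\{R,1\}$ if $q>d$. The norm $\|\zeta_0(\cdot/\hat R)\|_\Y$ is at most $CR^d$ for $R\ge1$ and at most $CR^\nu$ for $R\le1$. We choose
\[
m=C_*R_*^{d-2}e^{C_\phi\mathcal I},\qquad\mathcal I=\int_0^{t_*}R^{-2}\dd t .
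\]
If $m\le\chi$, then Lemma \ref{ball} and \eqref{data} give
\begin{equation}\label{outcome}
T_*\le t_*+R_*^2,\qquad\theta\le C(R_*/R_0)^{d-2}e^{C_\phi\mathcal I}.
\end{equation}
Where $R\le1$, we prescribe the path through $\Pi=R|R'|$. The contributions of this part to $t_*$, to $\mathcal I$ and to the $r$-th power of the budget are at most
\begin{equation}\label{three}
\int\frac{R\dd R}{\Pi},\qquad\int\frac{\mathrm dR}{R\,\Pi},\qquad C\int\Pi^{r-1}R^{-r\sigma}\frac{\mathrm dR}{R}.
\end{equation}

\emph{Case $\sigma>0$.} First let $R^d=R_0^d(1-t/T_1)$ until $R=1$, where $R_0^d=LT_1^{1/r'}$. If $T<\infty$ we take $T_1=T/2$. If $T=\infty$ we take $T_1=R_0^2$, so that $R_0^{d-2+2/r}=L$. During this stage $\|g\|_\Y\le CR_0^d/T_1$, so it uses a budget of at most $CL$. It contributes at most $CT_1R_0^{-2}\le C$ to $\mathcal I$.

We continue with $\Pi=(R/R_*)^\sigma$ down to $R_*=L^{-1/\sigma}$. The three quantities in \eqref{three} are at most $C/L$, $1/\sigma$ and $CL^r$. For large $L$ we have $m\le\chi$ and $t_*+R_*^2\le T$. Hence \eqref{outcome} gives $\theta_T(CL)\le C(R_*/R_0)^{d-2}\le CL^{-\gamma}$.

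\emph{Case $\sigma\le0$.} Take $R_0\le1$, $R_*=R_0e^{-n}$ with $n>0$, and $\Pi=2C_\phi$. Then $C_\phi\mathcal I=n/2$, so
\[
m\le C_*R_0^{d-2},\qquad t_*+R_*^2\le CR_0^2,\qquad\theta\le Ce^{-n/2}.
\]
For small $R_0$ the example is admissible. If $\sigma=0$, the $r$-th power of the budget is at most $Cn$, and we choose $n=L^r/C$. If $\sigma<0$, it is at most $CR_0^{r|\sigma|}$ for every $n$. We then fix $R_0$ small and let $n\to\infty$.
\end{proof}

\section{Reduction to the trap problem}\label{sec4}

In this section $2<r<\infty$ and no symmetry is assumed. We describe a solution of \eqref{u} by its concentration function
\[
U(t,v)=\sup_{|E|=v}\int_Eu(t)=\inf_{k>0}\Big\{kv+\int(u(t)-k)_+\Big\}.
\]
It is concave in $v$, and $\|u(t)\|_\infty=\lim_{v\to0}U(t,v)/v$. The first result limits the mass that a control can collect.

\begin{lemma}\label{gather}
For $t<T_*$ we have $U(t,v)\le\theta\big(v+t\|u_0\|_1+\int_0^t\|g\|_1\big)^{1-2/d}$.
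\end{lemma}

\begin{proof}
For $k>0$,
\[
\frac{\mathrm d}{\mathrm dt}\int(u-k)_+=\int_{\{u>k\}}\Delta u+k\int_{\{u>k\}}(u+g)\le k\big(\|u_0\|_1+\|g\|_1\big).
\]
Integrating and taking the infimum over $k$ gives $U(t,v)\le U(0,v+t\|u_0\|_1+\int_0^t\|g\|_1)$. By H\"older's inequality, $U(0,v)\le\theta v^{1-2/d}$.
\end{proof}

The second result shows that a mass below one cannot be collapsed at a cost below $\kappa$, even if a weak trap is provided for free during an arbitrarily long time.

\begin{proposition}\label{restart}
Let $\delta,\eta>0$ and $0<\kappa_1<\kappa_\delta$. There is $\epsilon>0$ with the following property. Let $u$ solve \eqref{u} on $[0,T_1)$, where $T_1<\infty$ and $T_1\le T_*$. Assume that
\[
\|u(0)\|_\infty\le\delta,\qquad\sup_{t<T_1}U(t,1/\epsilon)\le\frac1{1+\eta},\qquad g(t,x)\le a(t),
\]
where $a\ge0$ and $\|(a-\epsilon)_+\|_{L^r(0,\infty)}\le\kappa_1$. Then $u$ is bounded on $[0,T_1)$.
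\end{proposition}

\begin{proof}
We show that $u$ stays bounded until a time at which $\|u\|_\infty\le\delta$ again. This time is bounded below independently of $u$. The hypotheses are preserved when we restart there, so finitely many restarts cover $[0,T_1)$. All estimates for $u$ are meant for $t<T_1$. We write $v_0=1/\epsilon$ and $v=\omega_d\xi^d$.

\emph{Step 1. An interval on which $a$ is small.} Choose successively $\eta_1>0$, $\Lambda>1$, $\ell\ge1/\delta$ and $n\in\mathbb N$ such that
\[
\kappa_1+3\eta_1<\kappa_\delta,\qquad C_*\Lambda^{2-d}\le\omega_d/3,\qquad d\Lambda^3\ell^{-1/r'}\le\eta_1,
\]
and such that $\eta_2=(\kappa_1+\eta_1)n^{-1/r}$ satisfies $\Lambda^2\eta_2\le\eta_1$ and $\ell^{1/r'}\eta_2\le1$. If $\epsilon(2n\ell)^{1/r}\le\eta_1$, then $\|a\|_{L^r(0,2n\ell)}\le\kappa_1+\eta_1$. Hence there is an interval $[t_0,t_0+2\ell]\subset[0,2n\ell]$ on which the $L^r$ norm of $a$ is at most $\eta_2$.

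\emph{Step 2. Comparison with a dilated trap solution.} For $0\le t\le t_0+\ell$ set
\[
\lambda(t)=1+(\Lambda-1)\frac{(t-t_0)_+}{\ell},\qquad\bar t=\int_0^t\lambda^{-2},\qquad\bar a(\bar t)=\lambda^2\Big(a+d\frac{\lambda'}{\lambda}\Big),
\]
and extend $\bar a$ by zero. Since $\mathrm d\bar t\le\mathrm dt$,
\[
\|\bar a\|_{L^r}\le\kappa_1+\eta_1+\Lambda^2\big(\eta_2+d\Lambda\ell^{-1/r'}\big)<\kappa_\delta .
\]
The solution of \eqref{trap} with $\bar a$ is therefore global. By Lemma \ref{ball}(b), its mass function satisfies $\bar M\le C_*\xi^{d-2}$ at all times.

Let $W(t,v)=\bar M(\bar t,\lambda^{-d}v)$. From \eqref{M} we compute
\[
W_t=AW_{vv}+(\lambda^{d-2}W+av)W_v\ge AW_{vv}+(W+av)W_v .
\]
For $v\le v_0$ we have $W(0,v)=\min\{\delta v,1\}\ge U(0,v)$. To bound $W(t,v_0)$, apply Lemma \ref{ball}(a) with the constant radius $R$ given by $\omega_dR^d=\Lambda^{-d}v_0$, and with a cut-off equal to $1$ on $B_{1/2}$. For small $\epsilon$ this gives
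\[
W(t,v_0)\ge e^{-2C_\phi n\ell/R^2}\ge\frac1{1+\eta}.
\]
Lemma \ref{comp} now yields $U\le W$ on $[0,t_0+\ell]\times[0,v_0]$. Thus $u$ is bounded on this time interval, and
\begin{equation}\label{morrey}
U(t_0+\ell,v)\le C_*(\xi/\Lambda)^{d-2}\le\frac{v}{3\xi^2}\qquad\text{for }v\le v_0 .
\end{equation}

\emph{Step 3. Decay.} On $[t_0+\ell,t_0+2\ell]$ we use a barrier with the shape of the explicit self-similar solution in \cite{BCKSV}. Let
\[
W=vy,\qquad y=\frac{\alpha(t)}{\xi^2+h},\qquad h=t-t_0-\ell,\qquad\alpha(t)=\frac13\exp\int_{t_0+\ell}^ta .
\]
By Step 1, $\alpha\le e/3<1$. We have $0\le W_v\le y$ and
\[
\frac{AW_{vv}}{v}=y_{\xi\xi}+\frac{d+1}{\xi}y_\xi\le-\frac{2(d-2)\alpha}{(\xi^2+h)^2},\qquad y_t=ay-\frac{\alpha}{(\xi^2+h)^2}.
\]
Consequently
\[
W_t-AW_{vv}-(W+av)W_v\ge\frac{v\,\alpha(1-\alpha)}{(\xi^2+h)^2}\ge0 .
\]
At $h=0$ we have $U\le W$ by \eqref{morrey}, and $W(t,v_0)\ge1$ for small $\epsilon$. Lemma \ref{comp} gives $U\le W$, so $\|u(t)\|_\infty\le1/h$. At time $t_0+2\ell\ge2\ell$ we obtain $\|u\|_\infty\le1/\ell\le\delta$, as required.
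\end{proof}

\section{The proofs of Theorems \ref{thm1} and \ref{thm2}}\label{sec5}

It suffices to prove both theorems for $\theta_T$. In Theorem \ref{thm2} the limit to be established is then $K(\kappa)$.

\begin{proof}[Proof of Theorem \ref{thm1}]
The upper bounds are Proposition \ref{upper}. For the lower bound in (i) we use Proposition \ref{exist}, where $\tau^{1-d/2}=CL^{(d-2)/\sigma}$.

If $T<\infty$, take $H=L^{2/d}$. The bracket in \eqref{mu} is then at most $(1+T^{1/r'})L^{(d-2)/d}$. If $T=\infty$, then $\|(H+t)^{-1}\|_{L^{r'}}=CH^{-1/r}$. We take $H=L^{2/(d-2+2/r)}$, and the bracket equals $CL^{(d-2)/(d-2+2/r)}$. In both cases $H\ge\tau$ for large $L$, and $\mu\le C\theta L^\gamma$. This proves (i).

For (ii), let $\epsilon_1$ be the constant of Lemma \ref{smooth} for $(r,s)=(2,\infty)$. If $\theta\le ce^{-CL^r}$, Lemma \ref{energy} gives $\|u(t)\|_{d/2}\le\epsilon_1$ for all $t<T_*$. Suppose that $T_*<\infty$. Every control belongs to $L^2(0,T_*+1;L^\infty)$. By Lemma \ref{smooth}, the solution can therefore be continued from any $t<T_*$ for a time independent of $t$. This is a contradiction.
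\end{proof}

We turn to Theorem \ref{thm2}, where $\sigma=2/r'$. The last factor in $K(\kappa)$ comes from the identity
\begin{equation}\label{amgm}
\max\big\{L_1^{\gamma_1}L_2^{\gamma_2}:L_1^r+L_2^r\le L^r\big\}=L^\gamma\Big(\frac{\gamma_1^{\gamma_1}\gamma_2^{\gamma_2}}{\gamma^\gamma}\Big)^{1/r},
\end{equation}
where the maximum is attained at $L_i=(\gamma_i/\gamma)^{1/r}L$.

\begin{lemma}\label{low}
If $0<\kappa'<\kappa$, then $\liminf_{L\to\infty}L^\gamma\theta_T(L)\ge K(\kappa')$.
\end{lemma}

\begin{proof}
Choose $\eta,\delta>0$ such that $\kappa_1:=(1+\eta)^{(1+\gamma)/\gamma_2}\kappa'<\kappa_\delta$, and let $\epsilon$ be given by Proposition \ref{restart}. Suppose that $\theta\le K(\kappa')L^{-\gamma}$, that $l(t)=\|g(t)\|_\Y$ satisfies $\|l\|_{L^r}\le L$, and that $T_*\le T$. We derive a contradiction for all $L$ above a bound independent of $u_0$ and $g$.

Split the budget at the level $l_*=L^{(1+r')/2}$, which lies between $L$ and $L^{r'}$:
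\[
L_1=\|l\mathbf 1_{\{l\le l_*\}}\|_{L^r},\qquad L_2=\|l\mathbf 1_{\{l>l_*\}}\|_{L^r}.
\]
Since $\int l\mathbf 1_{\{l>l_*\}}\le L^rl_*^{1-r}=L^{1/2}$, we have $1+\chi T+\int l\le T^{1/r'}(L_1+\eta L)$ for large $L$. By Lemma \ref{gather},
\[
\sup_{t<T_*}U(t,1)\le\frac m{1+\eta},\qquad m:=(1+\eta)K(\kappa')L^{-\gamma}\big(T^{1/r'}(L_1+\eta L)\big)^{\gamma_1}.
\]
Here $m\le CL^{-\gamma_2}$, so $\tau:=m^{2/(d-2)}\le CL^{-r'}$. The $\ell^r$ norm of $(L_1+\eta L,L_2)$ is at most $(1+\eta)L$. Therefore \eqref{amgm} gives $m(SL_2)^{\gamma_2}\le(1+\eta)^{1+\gamma}(\kappa')^{\gamma_2}$, that is,
\begin{equation}\label{cheap}
\tau^{1/r'}SL_2\le\kappa_1 .
\end{equation}

By Lemma \ref{smooth} there is a time $\tau_0=cL^{-r'}<T_*$ with $\|u(\tau_0)\|_\infty\le C\theta/\tau_0$. Consider the rescaled solution $\tilde u(t,x)=\tau u(\tau_0+\tau t,\sqrt\tau x)$. For large $L$ it has the following properties.
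\begin{itemize}
\item Its initial value satisfies $\|\tilde u(0)\|_\infty\le C\theta\le\delta$.
\item Its concentration function satisfies $\tilde U(t,1/\epsilon)=m^{-1}U(\tau_0+\tau t,\tau^{d/2}/\epsilon)\le1/(1+\eta)$.
\item Its control is bounded by $a(t)=\tau Sl(\tau_0+\tau t)$. Since $\tau Sl_*\le\epsilon$, \eqref{cheap} gives $\|(a-\epsilon)_+\|_{L^r}\le\kappa_1$.
\end{itemize}
By Proposition \ref{restart}, $u$ is bounded on $[\tau_0,T_*)$. This contradicts $T_*<\infty$.
\end{proof}

\begin{lemma}\label{up}
If $\kappa<\kappa'<\infty$, then $\limsup_{L\to\infty}L^\gamma\theta_T(L)\le K(\kappa')$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. We choose the following nonnegative, radially nonincreasing profiles.
\begin{itemize}
\item A function $\zeta_1$, supported in a ball $B_{R_1}$, with $\int\zeta_1=1$ and $\|\zeta_1\|_\Y\le1+\eta$. Any sufficiently wide dilation of a smooth bump will do.
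\item A function $\zeta_2$ with $\zeta_2\ge1$ on a ball $B_{R_2}$ and $\|\zeta_2\|_\Y\le(1+\eta)/S$. We obtain it by rearranging a near-maximizer for $S$, using the P\'olya--Szeg\H{o} inequality and the continuity of functions in $\Y$.
\item A probability density $\varphi\in C_c^\infty(B_1)$ with $\|\varphi\|_{d/2}\le(1+\eta)\omega_d^{-\gamma_1}$, and a cut-off $\phi$ equal to $1$ on its support.
\end{itemize}
Next we fix a small $\delta>0$, depending on these choices, and then let $L$ be large. Set
\[
L_i=\Big(\frac{\gamma_i}{\gamma}\Big)^{1/r}L,\quad m=\Big(\frac{\kappa'}{SL_2}\Big)^{\gamma_2},\quad\tau=m^{\frac2{d-2}},\quad T_1=(1-\eta)T,\quad V_0=\omega_dR_0^d=T_1^{1/r'}L_1 .
\]
Let $u_0$ be given by \eqref{data} with $(1+\eta)m$ in place of $m$. For large $D$, by \eqref{amgm},
\begin{equation}\label{size}
\theta\le(1+\eta)^3mV_0^{-\gamma_1}=(1+\eta)^3(1-\eta)^{-\gamma_1/r'}K(\kappa')L^{-\gamma}.
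\end{equation}
We build the control in three steps, assuming that the solution has not yet blown up.

\emph{Step 1. Collection.} Let $g=(V_0/T_1)\zeta_1$ and $V=\omega_dR^d=V_0(1-t/T_1)$, until $R=R_1$. For $v\le V$ we have $G(t,v)/v\ge G(t,V)/V=|V'|/V$, so Lemma \ref{ball}(a) applies. This step uses a budget of at most $(1+\eta)L_1$, and $\int R^{-2}\dd t\le CV_0^{-2/d}\to0$.

\emph{Step 2. Compression.} Continue with $R'=-\tau^{-1/2}$ and $g=d\,|R'|R^{-1}\zeta_0(x/R_1)$, until the time $t_2$ at which $R$ equals $R_*=\sqrt\tau(\omega_d\delta)^{-1/d}$. This takes a time of at most $R_1\sqrt\tau\to0$, and
\[
\int R^{-2}\dd t\le\frac{\sqrt\tau}{R_*}=(\omega_d\delta)^{1/d},\qquad\int\|g\|_\Y^r\dd t\le C(\sqrt\tau R_*)^{1-r}\le C\delta^{\frac{r-1}{d}}L^r .
\]
The constants do not depend on $\delta$ or $L$. For small $\delta$ this step uses a budget of at most $\eta L$, and Lemma \ref{ball}(a) gives
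\begin{equation}\label{kept}
\int u(t_2,x)\phi(x/R_*)\dd x\ge(1+\eta/2)m .
\end{equation}
In particular $M(t_2,\tau^{d/2}/\delta)\ge m=\tau^{d/2-1}$. By Lemma \ref{concave}, $M(t_2,\cdot)$ is concave. Hence
\begin{equation}\label{start}
M(t_2,v)\ge\min\{\delta v/\tau,m\}\qquad\text{for all }v\ge0 .
\end{equation}

\emph{Step 3. Collapse.} Since $\kappa_\delta<\kappa'$, there is $a\ge0$ with $\|a\|_{L^r}\le\kappa'$ for which the solution $w$ of \eqref{trap} blows up at a finite time $t_\delta$. Neither $a$ nor $t_\delta$ depends on $L$. Let $t_3=t_2+\tau t_\delta$, which is less than $T$ for large $L$. On $[t_2,t_3]$ put
\[
g=a_\tau(t)\zeta_2,\qquad a_\tau(t)=\tau^{-1}a\big((t-t_2)/\tau\big),
\]
and let $g=0$ afterwards. This uses a budget of at most $\tau^{-1/r'}\kappa'(1+\eta)/S=(1+\eta)L_2$.

The function $\tau^{-1}w((t-t_2)/\tau,x/\sqrt\tau)$ solves the trap equation with $a_\tau$ and has mass $m$. Let $N$ be its mass function. Then $N(t_2,v)$ is the right-hand side of \eqref{start}. For $v\le v_2=\omega_dR_2^d$ we have $G\ge a_\tau v$. By \eqref{kept} and Lemma \ref{ball}(a) with the constant radius $R_2\ge R_*$,
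\[
M(t,v_2)\ge(1+\eta/2)m\,e^{-C_\phi\tau t_\delta/R_2^2}\ge m\ge N(t,v_2)\qquad\text{for }t_2\le t<t_3 .
\]
Lemma \ref{comp} gives $N\le M$ on $[t_2,t_3)\times[0,v_2]$. If $T_*>t_3$, then $N/v$ is bounded on $[t_2,t_3)\times(0,\infty)$. By Lemma \ref{local}, $w$ would not blow up at $t_\delta$. Therefore $T_*\le t_3$.

The total budget is at most $(1+2\eta)L$. In view of \eqref{size}, the claim follows by letting $L\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Theorem \ref{thm1}(i), $L^\gamma\theta_T(L)$ stays between two positive constants. Hence Lemma \ref{low} excludes $\kappa=\infty$, and Lemma \ref{up} excludes $\kappa=0$. Letting $\kappa'\to\kappa$ in both lemmas completes the proof.
\end{proof}

\appendix
\section{Appendix}

We collect here the local theory and the comparison principle used above.

\begin{lemma}\label{local}
Let $0\le u_0\in L^1\cap L^\infty$ and let $g$ be a control. Then \eqref{u} has a unique maximal mild solution
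\[
u\in C([0,T_*);L^1)\cap L^\infty_{\rm loc}([0,T_*);L^\infty).
\]
It is nonnegative and conserves mass, and $\|u(t)\|_\infty\to\infty$ as $t\to T_*$ if $T_*<\infty$. Locally in $(0,T_*)$ it belongs to $C_t(C_0(\R^d))\cap L^2_tH^2_x\cap H^1_tL^2_x$. If $u_0\in C_0(\R^d)$, the continuity extends to $t=0$.

The same holds for \eqref{trap} with $a\in L^2_{\rm loc}$, the $H^1_tL^2_x$ regularity being local in space. A solution of \eqref{trap} can be continued as long as $M/v$ stays bounded.
\end{lemma}

\begin{proof}
We have $\|\nabla\Phi*z\|_\infty\le C\|z\|_{L^1\cap L^\infty}$. The gradient of the heat kernel has $L^1$ norm $Ct^{-1/2}$, which is locally in $L^{r_0'}$ because $r_0>2$. The usual contraction argument in $L^1\cap L^\infty$ therefore gives existence, uniqueness, continuity and the blow-up alternative. Locally in time, $b\in L^2_tL^\infty_x$ and $u(u+g)\in L^2_tL^2_x$. The linear $L^2$ theory then gives nonnegativity and the stated regularity.

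For \eqref{trap}, put $\lambda=\exp(\frac1d\int_0^ta)$ and $w(t,x)=\lambda^d\tilde w(\int_0^t\lambda^2,\lambda x)$. Then $\tilde w$ solves the uncontrolled equation with the locally bounded sensitivity $\lambda^{d-2}$, and the same argument applies. If $M/v$ is bounded, so is $|\nabla\Phi*w|=M|x|/(d\,v)$, because $M\le1$. Duhamel's formula then bounds $\tilde w$.
\end{proof}

We call $W$ a \emph{barrier for $\Gamma$} on $[t_0,t_1]\times[0,v_0]$ if it is continuous, nonnegative and nondecreasing in $v$, belongs to $W^{1,1}_{\rm loc}((t_0,t_1);C[0,v_0])$, and, for almost every $t$, is $C^2$ in $v\in(0,v_0)$ with
\[
W_t\ge AW_{vv}+(W+\Gamma)W_v .
\]
Radial $H^2$ functions are $C^1$ away from the origin. By \eqref{M}, the mass function of a radial solution is thus a barrier for $G$. Without a source, the symmetrization inequality behind the next lemma is that of \cite{DNR}. We give a direct proof.

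\begin{lemma}\label{comp}
Let $W$ be a barrier for $\Gamma$ on $[t_0,t_1]\times[0,v_0]$. Let $u$ be a solution with $T_*>t_1$, and let $N$ be one of the following:
\begin{enumerate}
\item[(a)] the concentration function of $u$, where $u$ solves \eqref{u} and $\int_Eg\le\Gamma(t,|E|)$ for $|E|\le v_0$;
\item[(b)] the mass function of $u$, where $u$ is a radial solution and $G\le\Gamma$ for $v\le v_0$.
\end{enumerate}
If $N-W\le\epsilon$ at $t=t_0$ and at $v=v_0$, with $\epsilon\ge0$, then $N-W\le\epsilon\exp\int_{t_0}^{t_1}\|u\|_\infty$ everywhere.
\end{lemma}

\begin{proof}
The function $h(t)=\max_v(N-W)$ is continuous, and locally absolutely continuous in $(t_0,t_1)$. It suffices to prove $h'\le\|u\|_\infty h$ at almost every $t$ with $h(t)>\epsilon$. Fix such a time, at which the time derivatives exist and the equations hold. The maximum is attained at some $v\in(0,v_0)$, and there $k:=N_v=W_v\in[0,\|u\|_\infty]$. In case (b) we also have $N_{vv}\le W_{vv}$, and \eqref{M} gives $h'=N_t-W_t\le kh$.

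In case (a), $N_v=u^*$ is the decreasing rearrangement of $u(t)$, which is continuous. Choose $E$ with $|E|=v$ and $\{u>k\}\subset E\subset\{u\ge k\}$. For all $t'$ we have $h(t')\ge\int_Eu(t')-W(t',v)$, with equality at $t'=t$. Hence
\[
h'=\int_E\partial_tu-W_t .
\]
If $k=0$, then $E$ carries the whole mass, so $\int_E\partial_tu=0$. Also $W_v\ge0$ has a minimum at $v$, so $W_{vv}=0$ and $W_t\ge0$. Thus $h'\le0$.

Let $k>0$. We have $\nabla u=0$ and $\Delta u=0$ almost everywhere on $\{u=k\}$, and $(u-k)_+$ has compact support. Therefore
\[
-\int_E\nabla\cdot(ub)=k\int_E(u+g)\le k(N+\Gamma).
\]
With $z_\eta=\min\{\eta,(u-k+\eta)_+\}$ we also have
\[
\int_E\Delta u=-\lim_{\eta\to0}\frac1\eta\int|\nabla z_\eta|^2\le0 .
\]
We claim that $\int_E\Delta u\le AW_{vv}$. Only the case $W_{vv}=-\beta<0$ needs proof. By the maximality of $v$,
\[
\int_v^{v'}(k-u^*)\ge\Big(\frac\beta2-o(1)\Big)(v'-v)^2\qquad\text{as }v'\downarrow v .
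\]
Hence there are $v_n\downarrow v$ with $\eta_n:=k-u^*(v_n)\ge(\beta-o(1))(v_n-v)$. The rearrangement $z_{\eta_n}^*$ falls from $\eta_n$ to $0$ on $[v,v_n]$. The P\'olya--Szeg\H{o} and Cauchy--Schwarz inequalities give
\[
\frac1{\eta_n}\int|\nabla z_{\eta_n}|^2\ge\frac1{\eta_n}\int_v^{v_n}A\,|(z_{\eta_n}^*)'|^2\ge\frac{A(v)\eta_n}{v_n-v}\ge A(v)(\beta-o(1)).
\]
This proves the claim. Altogether $h'\le k(N+\Gamma)-k(W+\Gamma)=kh$.
\end{proof}

\begin{lemma}\label{concave}
If $u_0$ and $g(t)\ge0$ are radially nonincreasing, then $M(t,\cdot)$ is concave for all $t<T_*$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{comp}(a) on $[0,t_1]$ with $W=M$, $\Gamma=G$ and
\[
\epsilon=\sup_{t\le t_1}\int_{\R^d\setminus B(v_0)}u(t).
\]
Since $u$ is continuous in $L^1$, $\epsilon\to0$ as $v_0\to\infty$. Thus $U\le M$. The reverse inequality is trivial, so $M=U$ is concave.
\end{proof}

\end{document}
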